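# A SHORT PROOF OF THE CONSISTENT ESTIMATION OF BOUNDED CONTINUOUS SIGNALS FROM THE SIGNS OF NOISY SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Masry and Cambanis showed that a uniformly continuous signal with a known bound can be estimated consistently, in quadratic mean, from the signs of samples to which independent Gaussian noise has been added. Their receiver averages the signs with positive kernels that concentrate at the time of interest and whose sums of squares tend to zero. Here the theorem is proved by applying one elementary fact twice, first to the sampling time and then to the receiver. No error bound is needed, and continuity at the time of interest suffices. The error bounds for the Szász and Bernstein kernels are derived separately. For these two kernels, convergence with probability one is shown to be uniform on compact subsets of the interior when the sampling rates satisfy $W_n/(\log n)^2\to\infty$.

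## I. INTRODUCTION

Let $f$ be a bounded continuous signal. Passing to $\operatorname{sgn}[f(t)]$ destroys its amplitude. For bandlimited $f$, the amplitude can be encoded in the zero crossings by first adding a sufficiently strong tone [3], [4]. Masry and Cambanis [1] added noise instead, and dispensed with bandlimiting. Their receiver averages the signs of the noisy samples and inverts the mean response of the hardlimiter. Its output is set to zero when the average is out of range.

The report [1] states its theorems without proof, and the full treatment is [2]. There consistency is obtained from an explicit error bound, which has three ingredients:

- a lower bound on the slope of the mean response, to control the inversion;
- a separate estimate of the probability that the average is out of range;
- an estimate for positive linear operators in terms of the modulus of continuity, as in [5], to control the bias.

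This account of [2] is from memory, as I have not been able to consult its full text.

All three ingredients can be replaced by the following classical fact, whose short proof is included in Section III.

**Proposition 1 [6], [7].** *Let $g$ be a bounded real function on a set $S\subset\mathbb R$, continuous at $a\in S$. Let $X_n$ be $S$-valued random variables, with $g(X_n)$ measurable, such that $E[X_n-a]^2\to0$. Then $Eg(X_n)\to g(a)$.*

This is the principle behind Bernstein's proof of the Weierstrass theorem, and a mean-square form of the continuous mapping theorem. Its use for the bias of a weighted average is familiar. For linear estimates under similar conditions see [8], and for one-bit data see [9].

The simplification offered here is that the same fact also handles the whole nonlinear receiver, including its jumps. The receiver is bounded, and it is continuous at the single point where continuity matters. Only the computation of a variance remains. The theorems are due to Masry and Cambanis, and I claim no novelty for the individual tools.

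## II. THE RECONSTRUCTION SCHEME

Let $f$ be a real function on a finite or infinite interval $I$, with $|f|\le c_0$. For sampling rates $W_n\uparrow\infty$, the transmitted bits are

$$(1)\qquad Z_{n,k}=\operatorname{sgn}[f(k/W_n)+\xi_{n,k}],\qquad k/W_n\in I .$$

For each $n$, the $\xi_{n,k}$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. Thus $EZ_{n,k}=\mu(f(k/W_n))$, where

$$(2)\qquad \mu(x)=E\operatorname{sgn}[x+\xi_{n,k}]=\sqrt{2/\pi}\int_0^{x/\sigma}e^{-u^2/2}\,du$$

is odd, continuous and strictly increasing.

**Definition.** $U(c_0)$ denotes the set of uniformly continuous functions $f$ on $I$ with $|f|\le c_0$.

Fix $\eta>0$ and put $c=c_0+\eta$. Let $h_k(n,t)\ge0$ be kernels. All sums run over those $k$ for which $k/W_n\in I$. The receiver computes

$$(3)\qquad \hat m_n(t)=\sum_k h_k(n,t)Z_{n,k},\qquad \hat f_n(t)=G(\hat m_n(t)),$$

where

$$(4)\qquad G(y)=\begin{cases}\mu^{-1}(y),&|y|\le\mu(c),\\ 0,&|y|>\mu(c).\end{cases}$$

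**Theorem 1.** *Let $t\in I$, and suppose that*

i. $\sum_k h_k(n,t)=1$ *for all* $n$;

ii. $\sum_k (t-k/W_n)^2h_k(n,t)\to0$ *as* $n\to\infty$;

iii. $\sum_k h_k^2(n,t)\to0$ *as* $n\to\infty$.

*If $|f|\le c_0$ on $I$ and $f$ is continuous at $t$, then $E[\hat f_n(t)-f(t)]^2\to0$. In particular, this holds for every $f\in U(c_0)$.*

Rates can be given for the Szász kernel

$$(5a)\qquad h_k(n,t)=e^{-W_nt}\frac{(W_nt)^k}{k!},\qquad k\ge0,\quad I=[0,\infty),$$

and, for integer $W_n$, for the Bernstein kernel

$$(5b)\qquad h_k(n,t)=\binom{W_n}{k}t^k(1-t)^{W_n-k},\qquad 0\le k\le W_n,\quad I=[0,1].$$

Write $\omega(f,\delta)$ for the modulus of continuity of $f$ on $I$, and $I_0$ for the modified Bessel function of order zero. Set

$$(6)\qquad A_2=\frac{\pi\sigma^2}{2}\,e^{c^2/\sigma^2}\max\Big(1,\frac{c_0^2}{\eta^2}\Big),\qquad A_1=\frac{8}{\pi\sigma^2}A_2 .$$

For a given $c_0$, these constants depend only on $c$ and $\sigma$.

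**Theorem 2.** *For the kernel (5a), $f\in U(c_0)$ and $t\ge0$,*

$$E[\hat f_n(t)-f(t)]^2\le A_1\,\omega^2\big(f,\sqrt{t/W_n}\big)+A_2\,e^{-2W_nt}I_0(2W_nt).$$

**Theorem 3.** *For the kernel (5b), $f\in U(c_0)$ and $0<t<1$,*

$$E[\hat f_n(t)-f(t)]^2\le A_1\,\omega^2\big(f,\sqrt{t(1-t)/W_n}\big)+\tfrac12A_2\,[W_nt(1-t)]^{-1/2}.$$

At $t=0$ and $t=1$ the corresponding bound of [1] is infinite, so nothing is lost by omitting these points.

**Corollary.** *Take either kernel (5a) or (5b). Let $f\in U(c_0)$, and let $J$ be a compact subset of the interior of $I$.*

a. *$\hat f_n(t)\to f(t)$ in quadratic mean, uniformly on $J$.*

b. *If $f\in\mathrm{Lip}\,\alpha$, $0<\alpha\le1$, the mean-square error is $O(W_n^{-\min(1/2,\alpha)})$, uniformly on $J$.*

c. *If $W_n/(\log n)^2\to\infty$, then $\sup_{t\in J}|\hat f_n(t)-f(t)|\to0$ with probability one.*

Part c contains the assertion of [1] for $f\in\mathrm{Lip}\,1$ and $W_n$ of order $n^a$, $a>2$. The notation $W_n=O(n^a)$ in [1] has to be read in this sense, since an upper bound alone is insufficient. For example, take (5b), $f\equiv c_0>0$, $W_n=\lfloor\log_2 n\rfloor$, and noise independent for different $n$. With probability at least $1/(2n)$ all bits equal $1$, and then $\hat f_n\equiv0$. Almost surely this happens infinitely often.

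The constant (6) differs from the value $\pi ec^2/2+2/(\pi e\eta^2)$ given for $\sigma=c$ in a remark of [1]. That value appears to be a misprint. To see that it cannot hold, take (5a) with $t=1$, $\eta=1$, $\sigma=c=W_n$ and $f\equiv W_n-1$. The mean of $\hat m_n(1)$ is within $O(W_n^{-1})$ of $\mu(c)$, its standard deviation is of order $W_n^{-1/4}$, and its summands are uniformly $O(W_n^{-1/2})$. By Lindeberg's theorem, $P\{\hat m_n(1)>\mu(c)\}\to1/2$. The mean-square error is therefore of order $W_n^2$, whereas the printed value would give $O(W_n^{3/2})$.

Finally, the proof of Theorem 1 uses no derivative of $\mu$. It applies unchanged, with $\mu(x)=E\operatorname{sgn}[x+\xi_{n,k}]$, to any symmetric noise whose distribution function is continuous and strictly increasing. This includes Laplacian noise. It also includes the density $\frac12|u|e^{-|u|}$, for which $\mu'(0)=0$ and no positive lower bound on the slope exists.

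## III. PROOFS

### A. Consistency

**Proof of Proposition 1.** Let $|g|\le M$. Given $\varepsilon>0$, choose $\delta>0$ such that $|g(x)-g(a)|\le\varepsilon$ whenever $x\in S$ and $|x-a|\le\delta$. Then

$$|g(x)-g(a)|\le\varepsilon+2M(x-a)^2/\delta^2\qquad\text{for all }x\in S.$$

Put $x=X_n$, take expectations, and let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 1.** Put $y_0=\mu(f(t))$. By i, there is a random time $T_n$ equal to $k/W_n$ with probability $h_k(n,t)$. By ii, $E[T_n-t]^2\to0$. Proposition 1 with $g=\mu\circ f$ gives

$$(7)\qquad E\hat m_n(t)=\sum_k h_k(n,t)\,\mu(f(k/W_n))=E\mu(f(T_n))\to y_0 .$$

The bits are independent and bounded by $1$, so by iii,

$$(8)\qquad \operatorname{Var}\hat m_n(t)\le\sum_k h_k^2(n,t)\to0 .$$

Hence $E[\hat m_n(t)-y_0]^2\to0$. Since $|y_0|<\mu(c)$, the bounded function $g(y)=[G(y)-f(t)]^2$ is continuous at $y_0$ and vanishes there. Proposition 1 with $X_n=\hat m_n(t)$ now gives $E[\hat f_n(t)-f(t)]^2\to0$. ∎

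This completes the proof of the main theorem. The rest of the section concerns only the kernels (5a) and (5b).

### B. Error bounds

For rates, the parabola in the proof of Proposition 1 is made explicit in each of its two applications. The resulting estimates are in the spirit of [2] and [5].

**Proof of Theorems 2 and 3.** Keep the notation $y_0$ and $T_n$, and put

$$s_n^2=E[T_n-t]^2,\qquad v_n=\sum_k h_k^2(n,t).$$

*The signal.* For $s\in I$ and $\delta>0$,

$$|f(s)-f(t)|\le\big[1+(s-t)^2/\delta^2\big]\,\omega(f,\delta).$$

This is clear if $u=|s-t|/\delta\le1$. Otherwise, cut the segment from $s$ to $t$ into $\lceil u\rceil\le1+u^2$ pieces of length at most $\delta$. Put $s=T_n$ and $\delta=s_n$. Since $0<\mu'\le\mu'(0)$, the identity in (7) gives

$$(9)\qquad |E\hat m_n(t)-y_0|\le2\mu'(0)\,\omega(f,s_n).$$

If $s_n=0$, then $T_n=t$ and (9) is trivial.

*The receiver.* On $[-c,c]$ we have $\mu'\ge q$, where $q=\mu'(c)$. If $|y|\le\mu(c)$, it follows that $|G(y)-f(t)|\le|y-y_0|/q$. If $|y|>\mu(c)$, then $|G(y)-f(t)|\le c_0$, while $|y-y_0|\ge\mu(c)-\mu(c_0)\ge q\eta$. Since $A_2=q^{-2}\max(1,c_0^2/\eta^2)$, in both cases

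$$(10)\qquad [G(y)-f(t)]^2\le A_2\,(y-y_0)^2 .$$

Put $y=\hat m_n(t)$ and take expectations. By (8), (9) and $4\mu'(0)^2=8/(\pi\sigma^2)$,

$$(11)\qquad E[\hat f_n(t)-f(t)]^2\le A_1\,\omega^2(f,s_n)+A_2v_n .$$

*The kernels.* The variable $W_nT_n$ is Poisson for (5a) and binomial for (5b). Its mean is $W_nt$, and its variance $\lambda$ is $W_nt$ or $W_nt(1-t)$, respectively. Thus $s_n^2=\lambda/W_n^2$. For (5a),

$$v_n=e^{-2\lambda}\sum_{k\ge0}\frac{\lambda^{2k}}{(k!)^2}=e^{-2\lambda}I_0(2\lambda),$$

which proves Theorem 2.

The characteristic function $\varphi$ of $W_nT_n$ satisfies, in the two cases,

$$|\varphi(\theta)|^2=e^{-4\lambda\sin^2(\theta/2)}\qquad\text{and}\qquad|\varphi(\theta)|^2=\big[1-4t(1-t)\sin^2(\theta/2)\big]^{W_n}.$$

Both expressions are at most $e^{-4\lambda\theta^2/\pi^2}$ for $|\theta|\le\pi$. For $\lambda>0$, Parseval's identity therefore gives

$$(12)\qquad v_n=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi(\theta)|^2d\theta\le\frac{\sqrt\pi}{4\sqrt\lambda}\le\frac1{2\sqrt\lambda}.$$

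(See [10] for related integral formulas and bounds.) Together with (11), this proves Theorem 3. ∎

**Proof of the Corollary.** We may take $J$ to be an interval. Uniformly on $J$ we have $s_n=O(W_n^{-1/2})$ and, by (12), $v_n\le BW_n^{-1/2}$ for a constant $B$. Parts a and b follow from (11).

For part c, put $N_n(t)=\hat m_n(t)-E\hat m_n(t)$. By (9) and (10), it suffices to show that $\sup_J|N_n|\to0$ with probability one.

For either kernel, $\partial_th_k=W_n(p_{k-1}-p_k)$. Here $(p_k)$ is the Poisson law with mean $W_nt$, or the binomial law with parameters $W_n-1$ and $t$, respectively. Hence $\sum_k|\partial_th_k|\le2W_n$, and $N_n$ has Lipschitz constant at most $4W_n$. Fix $\varepsilon>0$ and choose a grid in $J$ of $O(W_n)$ points with spacing at most $\varepsilon/(4W_n)$. If $\sup_J|N_n|>2\varepsilon$, then $|N_n|>\varepsilon$ at some grid point.

Hoeffding's inequality [11] states that, for independent $Z_k\in[-1,1]$ and weights $h_k\ge0$,

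$$P\Big\{\Big|\sum_k h_k(Z_k-EZ_k)\Big|>\varepsilon\Big\}\le2\exp\Big(-\frac{\varepsilon^2}{2\sum_k h_k^2}\Big).$$

It extends from finite sums to summable weights by passage to the limit. Applying it at each grid point gives

$$P\Big\{\sup_J|N_n|>2\varepsilon\Big\}=O\Big(W_n\,e^{-\varepsilon^2\sqrt{W_n}/(2B)}\Big)=O(n^{-2}),$$

because $\sqrt{W_n}/\log n\to\infty$. The Borel–Cantelli lemma completes the proof. ∎
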